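# Approximating Type-I Service Levels in Multi-Item Lot Sizing with a Shared Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deterministic lot sizing over $n$ periods in which any number of items share one capacity, and item $i$ may be backlogged in at most $\kappa_i$ periods. Setups are joint, and the unit production cost is common to all items. We determine, up to constant factors, how closely a polynomial-time algorithm can meet these limits without exceeding the capacity. Without holding costs, we meet all limits within a factor $\mathcal O(g)$, where $g$ is the number of distinct positive limits. This is a constant for a common service level. For fixed $g\ge2$, no constant below $g$ is achievable unless P = NP. With holding costs we obtain the factor $\mathcal O(\log n)$. For binary-encoded data this is best possible unless P = NP, even for a common service level. Both algorithms keep the cost within a constant factor of the optimum.

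**Keywords:** Lot sizing, service levels, cover inequalities, approximation algorithms, hardness of approximation

## 1. Introduction

A Type-I (ready rate) contract bounds the number of periods in which a product is out of stock. When several products use the same plant, their contracts compete for capacity, and the supplier must decide which product falls behind at which time. Gade and Küçükyavuz [9] introduce such contracts into deterministic lot sizing. They solve the uncapacitated single-item problem in polynomial time, and they report small gaps when single-item reformulations are applied to multi-item instances with one setup per period. We ask what can be guaranteed when many items share a production capacity.

An *$(\alpha,\rho)$-approximation* is a polynomial-time algorithm with the following property. On every feasible instance it returns a plan that respects the capacity, costs at most $\alpha$ times the optimum, and backlogs each item $i$ in at most $\rho\kappa_i$ periods. Our results on the *service factor* $\rho$ are as follows.

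| Setting | Achievable $\rho$ | Not achievable |
|---|---|---|
| No holding costs, common limit | $\mathcal O(1)$ | $\rho<2$ |
| No holding costs, $g$ distinct positive limits | $\mathcal O(g)$ | constant $\rho<g$, for fixed $g\geq 2$ |
| No holding costs, arbitrary limits | $\mathcal O(\log n/\log\log n)$ | $o(\log n/(\log\log n)^3)$ |
| Holding costs, binary-encoded data | $\mathcal O(\log n)$ | $o(\log n)$, even for a common limit |

The lower bounds hold for every finite $\alpha$. The third assumes that NP has no quasi-polynomial algorithms, and the others assume P ≠ NP. The algorithms have $\alpha=11+\varepsilon$, or $\alpha=1+\varepsilon$ without setup costs, for any fixed $\varepsilon>0$. They require joint setups and a common production cost. The constants in the first three rows are large, and we do not optimize them.

### 1.1. Related Literature

Gruson et al. [11] and Stadtler and Meistering [22] compare formulations of deterministic service constraints computationally. For joint setups without backlogging, Levi et al. [18] give a 2-approximation for uniform capacities, and Li [19] gives a 10-approximation in general. Section 2.1 adapts Li's interval inequalities and uses his rounding theorem for the setups. The truncation of coefficients and the relaxed separation come from Carr et al. [3].

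Minimizing the *total* number of backlog periods is a special case of minimizing the weight of late jobs under chain precedence constraints [16]. For that problem, Efsandiari et al. [8] give a ratio logarithmic in the number of deadlines, and they observe that rounding chains independently is unlikely to do better. Section 2.3 follows their approach. Our main algorithm, in Section 2.2, gives a constant ratio for the lot-sizing case, and for a common limit it does so for every item simultaneously. Heeger et al. [13] study per-client guarantees in a model where no work carries over between days. We know of no earlier per-item approximation guarantee for the present model.

Our rounding borrows several ideas:

- the separation of large and small contributions [1, 5];
- a one-dimensional well-separated pair decomposition [2];
- stopping at medians [17];
- convex decomposition by the ellipsoid method [4];
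- the rounding argument of Karp et al. [15].

The nesting of intervals in our reductions is in the spirit of Chuzhoy and Naor [6].

### 1.2. Outline

Section 2 states the model. Section 2.1 develops a relaxation, which we round without holding costs in Section 2.2 and with them in Section 2.3. Section 3 gives the lower bounds, one of which is proved in Appendix A. Section 4 lists open problems.

## 2. Type-I Service Levels with a Shared Capacity

Let $[a,b]=\{a,\dots,b\}$. There are $m$ items with demands $d_{it}$, measured in units of capacity, and holding costs $h_{it}$. Period $t$ has capacity $C_t$, setup cost $f_t$ and unit production cost $c_t$. These data are nonnegative rationals, and $\kappa_i\in[0,n]$. With production $y$, stock $s$ and backlog $r$, the problem is

$$\min\ \sum_t\Big(f_tx_t+\sum_i(c_ty_{it}+h_{it}s_{it})\Big)\tag{1}$$

subject to, for all $i$ and $t$,

$$s_{i,t-1}-r_{i,t-1}+y_{it}=d_{it}+s_{it}-r_{it},\qquad \sum_iy_{it}\le C_tx_t,\tag{2}$$

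$$s_{i0}=r_{i0}=s_{in}=r_{in}=0,\qquad y,s,r\ge0,\qquad x_t\in\{0,1\},\tag{3}$$

$$N_i:=|\{t:r_{it}>0\}|\le\kappa_i.\tag{4}$$

A *plan* is a solution of (2)–(3). We may assume that $s_{it}r_{it}=0$. Let OPT be the optimal value of (1)–(4).

We call the demand $d_{ij}$ *job* $(i,j)$. Given a set $U_i\subseteq[1,n-1]$ of permitted backlog periods, the job's *deadline* is the first period $l\ge j$ outside $U_i$. The job is *deferrable past* $t\ge j$ if $[j,t]\subseteq U_i$. If all jobs are produced by their deadlines, item $i$ is backlogged only in $U_i$. Conversely, allocating the production of a plan first-in first-out meets the deadlines defined by its backlog periods.

Convexifying each item separately gives a weak relaxation.

**Example 1.** Take one item and $n=2M$. Odd periods have demand $M$ and capacity $M-1$. Even periods have demand $0$ and capacity $1$. Every plan has $n/2$ backlog periods. Now consider the $M$ uncapacitated plans that each delay one demand by one period. Their average satisfies the capacities. Thus the single-item convex hull for $\kappa=1$ meets the capacity constraints.

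### 2.1. A Relaxation: Cover Inequalities for Backlogs

Let $P_i$ be the convex hull of the vectors $v_{ijt}=\mathbf 1\{[j,t]\subseteq U\}$, $j\le t$, over $U\subseteq[1,n-1]$ with $|U|\le\kappa_i$. As in [9], it has a compact path formulation. For $j\le k\le n$, an arc from $(j,q)$ to $(k+1,q+k-j)$ states that $[j,k-1]\subseteq U$ and $k\notin U$. Paths start at $(1,0)$ and end at some $(n+1,q)$ with $q\le\kappa_i$.

Write $u_{it}=v_{itt}$ and $\bar u_i=\sum_tu_{it}\le\kappa_i$. On $P_i$, the value $v_{ijt}$ is nondecreasing in $j$ and is at most $u_{il}$ for each $l\in[j,t]$. It is zero if $t-j\ge\kappa_i$ or $t=n$.

Let $z_{ijk}\ge0$ be the amount of job $(i,j)$ produced in period $k$. Put $Y_k=\sum_{i,j}z_{ijk}$, and put $e_{ija}=\sum_{k<a}z_{ijk}$ for $a\le j$. We impose

$$\sum_kz_{ijk}=d_{ij},\qquad Y_k\le C_kx_k,\qquad 0\le x_k\le1,\qquad v_i\in P_i,\tag{5}$$

and we fix $x=\mathbf 1$ if $f=0$. The cost of such a point is

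$$\sum_k(f_kx_k+c_kY_k)+\sum_i\sum_{2\le a\le j\le n}h_{i,a-1}e_{ija}.$$

First-in first-out allocation maps each solution of (1)–(4) to a point of (5) with the same cost.

Let $F\subseteq[a,b]$, and let $J$ be a set of jobs $(i,j)$ with $j\in[a,b]$. Write $d(J)$ for their total size and $C(F)=\sum_{k\in F}C_k$. Suppose that $B=d(J)-C(F)>0$. For $(i,j)\in J$, define $0\le\delta_{ij}\le d_{ij}$ by

$$\sum_{l\ge j:\,(i,l)\in J}\delta_{il}=\min\Big\{B,\sum_{l\ge j:\,(i,l)\in J}d_{il}\Big\}.$$

**Proposition 1.** *Every solution of (1)–(4) satisfies*

$$\sum_{k\in[a,b]\setminus F}\min\{Y_k,Bx_k\}+\sum_{(i,j)\in J}e_{ija}+\sum_{(i,j)\in J}\delta_{ij}v_{ijb}\ge B.\tag{6}$$

*Proof.* Item $i$ contributes to the last sum the smaller of $B$ and the size of its jobs in $J$ that are deferrable past $b$. If some item, or some period in the first sum, contributes $B$, we are done. Otherwise no truncation takes effect. The left side then counts every unit of $J$ produced outside $F$, and there are at least $B$ such units. □

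In Example 1, take $b$ odd, $a=1$, $F=[1,b]$ and all jobs up to $b$. Then (6) reads $u_{1b}\ge1$.

Fix a rational $0<\varepsilon\le1$. Let $\alpha_0=1$ if $f=0$, and $\alpha_0=11$ otherwise. Put $\alpha=\alpha_0+\varepsilon$ and $\eta=\varepsilon/\alpha$. A parameter $\beta\ge1$ will be chosen later. For a point of (5), define

$$K_i=\{t:u_{it}\ge1/\beta\},\qquad F_{ab}=\{k\in[a,b]:\alpha Y_k\ge C_k\},$$

$$J_{ab}=\{(i,j):j\in[a,b],\ [j,b]\not\subseteq K_i,\ \alpha e_{ija}<d_{ij}\},$$

and $B_{ab}=d(J_{ab})-C(F_{ab})$. Note that $|K_i|\le\beta\bar u_i$.

The point is *acceptable* if it satisfies (6) for $(F_{ab},J_{ab})$ whenever $B_{ab}>0$. A pair $(a,b)$ with $B_{ab}>0$ is *critical* if the last sum in (6) is at least $\eta B_{ab}$. In particular, a critical pair has $b<n$.

On a feasible instance we can find an acceptable point of cost at most $(1+\varepsilon)\mathrm{OPT}$ in polynomial time. Indeed, (6) is equivalent to a family of linear inequalities, each of polynomial encoding length, and an unacceptable point exhibits a violated one. For any cost budget of at least OPT, the ellipsoid method [10] must therefore encounter an acceptable point. It suffices to try the budget $0$ and polynomially many powers of $1+\varepsilon$.

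We use the following special case of [19, Theorem 2.2]. Suppose that periods have sizes $\hat C_k>0$, nonnegative costs and weights $0\le w_k<1$. Suppose also that the requirements $R_{ab}\ge0$ satisfy

$$\sum_{k\in[a,b]}\min\{\hat C_k,R_{ab}\}\,w_k\ge10R_{ab}\qquad(a\le b).$$

Then one can find in polynomial time a set of periods with total size at least $R_{ab}$ in each $[a,b]$, whose cost is at most the $w$-weighted sum of all costs.

**Proposition 2.** *Consider an acceptable point and sets $K_i\subseteq U_i\subseteq[1,n-1]$. Suppose that, for each critical pair $(a,b)$, the jobs of $J_{ab}$ deferrable past $b$ have total size at least $B_{ab}$. Then we can find in polynomial time a plan that backlogs each item $i$ only in $U_i$ and costs at most $\alpha$ times the cost of the point. If $h=0$, the hypothesis is needed only for $a=1$.*

*Proof.* We first choose the setups. Let $H=\{k:\alpha x_k<1,\ Y_k>0\}$. Give each $k\in H$ size $\hat C_k=Y_k/x_k\le C_k$, cost $f_k+c_k\hat C_k$ and weight $\alpha x_k$. Set $R_{ab}=B_{ab}$ if $B_{ab}>0$ and

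$$\alpha\sum_{k\in H\cap[a,b]}\min\{Y_k,B_{ab}x_k\}\ge10B_{ab},$$

and set $R_{ab}=0$ otherwise. Apply Li's theorem to $H$, and open each selected period with capacity $C'_k=\hat C_k$. Also open each period with $\alpha x_k\ge1$, with capacity $C'_k=\min\{C_k,\alpha Y_k\}$. Put $C'_k=0$ elsewhere.

Using all this capacity costs at most $\alpha\sum_k(f_kx_k+c_kY_k)$. The sets $F_{ab}$ and $H$ are disjoint. We have $C'_k=C_k$ on $F_{ab}$, and $C'_k=\alpha Y_k$ on $[a,b]\setminus(F_{ab}\cup H)$.

Next, split each job $(i,j)$ into pieces with release periods at most $j$, so that the amount released before $a\le j$ is $\min\{d_{ij},\alpha e_{ija}\}$. A schedule that respects these releases has holding cost at most $\alpha$ times that of the point. By Hall's theorem for interval windows, a schedule that respects releases and deadlines exists if, for all $a\le b$,

$$\sum_{\substack{(i,j)\in J_{ab}\\ \text{not deferrable past }b}}(d_{ij}-\alpha e_{ija})\le\sum_{k\in[a,b]}C'_k.\tag{7}$$

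Recall that $d(J_{ab})=C(F_{ab})+B_{ab}$. Hence (7) holds if $B_{ab}\le0$, if the pair is critical, or if $R_{ab}=B_{ab}$.

In the remaining case, multiply (6) by $\alpha$. Its last sum contributes at most $\varepsilon B_{ab}$. The periods of $H$ contribute at most $(\alpha_0-1)B_{ab}$, since $H$ is empty when $f=0$. Therefore

$$\alpha\sum_{k\in[a,b]\setminus(F_{ab}\cup H)}Y_k+\alpha\sum_{(i,j)\in J_{ab}}e_{ija}\ge B_{ab},$$

which gives (7). A maximum flow computation finds the schedule.

If $h=0$, release all jobs in period 1. Then only the conditions (7) with $a=1$ arise. □

The resulting cost is at most $(\alpha_0+\varepsilon)(1+\varepsilon)\mathrm{OPT}$. Running the method with $\varepsilon/13$ gives the cost factor $\alpha_0+\varepsilon$. It remains to construct small sets $U_i$.

### 2.2. Solution Algorithm without Holding Costs

Assume that $h=0$. We divide the construction of the sets $U_i$ into independent choices. Every combination of choices will be feasible, and each single choice will use few backlog periods, *summed over all items*. A linear algebra argument then balances the choices among the items.

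Call $t$ *critical* if $(1,t)$ is critical, and write $B_t=B_{1t}$. Let $A_{it}=\sum_j\delta_{ij}v_{ijt}$ be the contribution of item $i$ to the last sum of the corresponding inequality (6). Thus $\sum_iA_{it}\ge\eta B_t$.

Let $d'_{il}$ be the total size of the jobs of item $i$ whose deadline under $K_i$ is $l$, with $d'_{il}=0$ outside $[1,n]$. A set $V_i\subseteq\mathbb Z$ *holds* at $t$ the amount

$$\sum\{d'_{il}:l\le t,\ [l,t]\subseteq V_i\}.$$

Every positive job counted here belongs to $J_{1t}$ and is deferrable past $t$ under $K_i\cup V_i$. So it suffices to find sets $V_i$ that together hold at least $B_t$ at each critical $t$. We then take $U_i=(K_i\cup V_i)\cap[1,n-1]$.

**Tiles.** A *dyadic interval* has the form $I=[q\ell,(q+1)\ell-1]$, where $q\in\mathbb Z$ and $\ell\ge1$ is a power of two. Let $\hat I$ be the dyadic interval of length $2\ell$ that contains it. Define

$$\sigma(I)=\min I-|I|+1,\qquad Q(I)=[\sigma(\hat I)+1,\sigma(I)],\qquad S(I)=[\sigma(\hat I)+1,\max I].$$

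The following facts are immediate.

- We have $|Q(I)|\le2|I|$ and $|S(I)|\le4|I|$.
- For fixed $t$, the sets $Q(I)$ with $t\in I$ partition the integers up to $t$.
- If $l\in Q(I)$ and $t\in I$, then $[l,t]\subseteq S(I)$ and $|I|\le t-l+1$.

A *tile* is a pair $(i,I)$, and its *height* is $p_{iI}=\sum_{l\in Q(I)}d'_{il}$. It *contains* $t$ if $t\in I$. To *buy* the tile is to add $S(I)$ to $V_i$. Distinct bought tiles containing $t$ hold at least the sum of their heights at $t$.

**Lemma 3.** *For each item $i$ and interval $W=[a,b]$, we can find a family $\mathcal I$ of dyadic intervals, each of length at most $|W|$ and of total length at most $16|W|$, such that*

$$\sum_{I\in\mathcal I:\,t\in I}p_{iI}\ge\frac14\sum_{l=a}^td'_{il}\qquad(t\in W).$$

*Proof.* Write $D(t)=\sum_{l=a}^td'_{il}$, and assume that $D(b)>0$. Let $t_0=a-1$, and let $t_1$ be the first period with $D(t_1)>0$. Let $t_{k+1}$ be the first period of $W$ with $D(t_{k+1})\ge2D(t_k)$. When there is none, end the sequence with $t_{k+1}=b+1$.

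For each $t_k\in W$, put $W_k=[t_{k-1}+1,t_{k+1}-1]$. Include every $I$ with $t_k\in S(I)$ and $|I|\le|W_k|$. There are at most four such intervals of each length, so their total length is at most $8|W_k|$. Moreover, $\sum_k|W_k|\le2|W|$.

Let $t\in[t_k,t_{k+1}-1]$ and $l\in[t_{k-1}+1,t_k]$. The interval $I\ni t$ with $l\in Q(I)$ satisfies $t_k\in[l,t]\subseteq S(I)$ and $|I|\le|W_k|$, so it is included. The heights at $t$ therefore sum to at least

$$D(t_k)-D(t_{k-1})\ge D(t_k)/2\ge D(t)/4.\qquad\square$$

**Weights.** Let $\kappa_i\ge1$, and draw a real number $\theta$ uniformly between $0$ and $1/\beta$. For each integer $q$, apply Lemma 3 to the maximal intervals of

$$\{t:u_{it}>\theta\}\cap[q\kappa_i+1,(q+2)\kappa_i].$$

Let the *weight* $\xi_{iI}\le1$ be the probability that $I$ occurs in at least one of the resulting families. There are at most $n+1$ different outcomes, so the weights can be computed exactly. Discard all tiles of zero weight or zero height. The remaining tiles satisfy

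$$|I|\le2\kappa_i,\qquad\sum_I|I|\,\xi_{iI}\le32\beta\bar u_i.\tag{8}$$

Let $t$ be critical, and put $R_i(\theta,t)=\sum\{d'_{il}:l\le t,\ v_{ilt}>\theta\}$. A job $(i,j)\in J_{1t}$ with deadline $l$ under $K_i$ has $v_{ijt}\le v_{ilt}\le u_{il}<1/\beta$. Hence

$$\beta A_{it}=\mathbb E\sum_{j:\,v_{ijt}>\theta}\delta_{ij}\le\mathbb E\min\{B_t,R_i(\theta,t)\}.$$

The set $\{l:v_{ilt}>\theta\}$ is empty or is an interval ending at $t$. It has length at most $\kappa_i$, and $u_{il}>\theta$ on it. It thus lies in one of the intervals to which we applied Lemma 3. Since $\min\{B_t,\cdot\}$ is subadditive, we obtain

$$\sum_{I\ni t}\min\{p_{iI},B_t\}\,\xi_{iI}\ge\beta A_{it}/4.\tag{9}$$

**Groups and blocks.** Partition the items with $\kappa_i\ge1$ into $G$ groups, and set $\beta=36G/\eta$. Assign each critical $t$ to a group in which the $A_{it}$ sum to at least $\eta B_t/G$.

We treat each group separately, with its own tiles and assigned periods. By (9), each assigned period satisfies

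$$\sum_{(i,I):\,t\in I}\min\{p_{iI},B_t\}\,\xi_{iI}\ge9B_t.\tag{10}$$

Call $t$ *tall* if the tiles containing $t$ with height at least $B_t$ have total weight at least 1. Otherwise call it *short*.

Let $\bar\kappa$ be the largest limit in the group, and let $L$ be the largest power of two with $L\le2\bar\kappa$. A *block* is a dyadic interval of length $L$. By (8), each tile lies in one block.

An *option* is a family of sets $(V_i)$, and its *size* is $\sum_i|V_i|$. A *menu* is an explicitly listed probability distribution on options. In the next two lemmas we fix a block and let $w_i$ be the sum of $|I|\xi_{iI}$ over the tiles of item $i$ in it.

**Lemma 4.** *We can construct in polynomial time a collection of menus with the following properties.*

1. *Every option has size at most $4L$.*
2. *For each $i$, the expectations of $|V_i|$ sum to at most $4w_i$.*
3. *For any choice of one option per menu, the itemwise union holds at least $B_t$ at each short period $t$ of the block.*

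*Proof.* For $\gamma\in\mathbb Z$, class $\gamma$ consists of the tiles with $2^\gamma\le p_{iI}<2^{\gamma+1}$. Order each class by nonincreasing length. Let $\pi_{iI}$ be the total weight of the earlier tiles of the class whose intervals contain $I$. Give the tile the real range $\pi_{iI}\le\omega<\pi_{iI}+\xi_{iI}$. The class-$\gamma$ tiles containing $t$ are nested. Their ranges therefore partition $0\le\omega<\mu_\gamma(t)$, where $\mu_\gamma(t)$ is their total weight.

Create a menu for each nonempty class and each integer $q$ from $0$ to the number of tiles. This menu draws $\omega$ uniformly with $2q\le\omega<2q+1$ and buys the tiles of the class whose ranges contain $\omega$. Their intervals are disjoint, which proves the first property. The probabilities with which a tile is bought sum to at most its weight, which proves the second.

Ranges have length at most 1, so no tile is bought by two chosen options. At least $(\mu_\gamma(t)-1)/2$ distinct class-$\gamma$ tiles containing $t$ are thus bought.

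If $t$ is short, (10) shows that the products $p_{iI}\xi_{iI}$ sum to at least $8B_t$ over the tiles containing $t$ with height below $B_t$. Hence $\sum_{2^\gamma<B_t}2^\gamma\mu_\gamma(t)\ge4B_t$. The amount held at $t$ is at least

$$\sum_{\gamma:\,2^\gamma<B_t}2^\gamma\,\frac{\mu_\gamma(t)-1}{2}\ge2B_t-B_t=B_t.\qquad\square$$

Tall periods are harder, because a cover of them by tiles can have total length far above $L$. We use the fact that an item can prolong its backlog and so take over from items that hold less.

**Lemma 5.** *We can construct in polynomial time one menu with $\mathbb E|V_i|\le48w_i$ for all $i$, in which every option has size at most $12L$ and holds at least $B_t$ at each tall period $t$ of the block.*

*Proof.* Steps 1–3 show that, for any prices $\lambda\ge0$, we can find one option with the stated size and holding properties and with

$$\sum_i\lambda_i|V_i|\le48\sum_i\lambda_iw_i.\tag{11}$$

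Round each positive $\lambda_i$ up to a power of two, $\bar\lambda_i\le2\lambda_i$, and leave zero prices unchanged. The *price* of tile $(i,I)$ is $\bar\lambda_i$.

*Step 1: a cheap cover.* Say that $(i,I)$ *serves* a tall period $t$ if $t\in I$ and $p_{iI}\ge B_t$. Order the rows of this incidence matrix by nonincreasing $B_t$, and its columns by nondecreasing $|I|$.

Suppose that row $t$ precedes row $t'$, that one tile serves both, and that a later tile serves $t$. The later interval contains the earlier one, and its height is at least $B_t\ge B_{t'}$. So it also serves $t'$. The matrix therefore has no submatrix $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$.

For such a matrix, the set covering linear program with nonnegative costs has an integral optimum, which can be found greedily [14]. Since $\xi$ is feasible, we obtain a family $\mathcal A$ of tiles serving all tall periods, with

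$$\sum_{(i,I)\in\mathcal A}\bar\lambda_i|I|\le2\sum_i\lambda_iw_i.\tag{12}$$

*Step 2: removing overlap.* Consider any set of tiles inside a dyadic interval $D$. We construct an option of size at most $6|D|$ that uses only their items and holds at least the height of each tile throughout that tile's interval.

Start with $\phi=\max D+1$, and scan the tiles by nonincreasing height. Skip $(i,I)$ if $\min I\ge\phi$. Otherwise add $[\sigma(\hat I)+1,\phi-1]$ to $V_i$, and reset $\phi=\sigma(I)$. After a tile is scanned, at least its height is held throughout $[\phi,\max D]$, and this range contains its interval.

At each reset $\phi$ decreases by at least $|I|$. Since $|Q(I)|\le2|I|$, the added length is at most three times the decrease. Finally, $\phi>\min D-|D|$ at all times. The total size is thus at most $6|D|$.

*Step 3: controlling prices.* We process $\mathcal A$ in rounds. In a round, consider each maximal interval $D$ among the remaining tiles. Let $\lambda_D$ be the largest price such that the remaining tiles in $D$ of price at least $\lambda_D$ cover at least half of $D$. Apply Step 2 to the remaining tiles in $D$ of price at most $\lambda_D$, and delete them. Our option is the itemwise union of all the results.

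Each round at least halves the union of the remaining intervals. Hence $\sum_D|D|\le2L$ over all rounds, and the option has size at most $12L$.

Let $\hat\lambda(t)$ be the largest price of a tile of $\mathcal A$ containing $t$, or zero if there is none. At least half of the periods $t\in D$ have $\hat\lambda(t)\ge\lambda_D$. For fixed $t$, the prices $\lambda_D$ with $t\in D$ increase strictly from round to round, and the positive ones are powers of two. Therefore

$$\sum_D\lambda_D|D|\le2\sum_t\ \sum_{D\ni t:\ \lambda_D\le\hat\lambda(t)}\lambda_D\le4\sum_t\hat\lambda(t)\le4\sum_{(i,I)\in\mathcal A}\bar\lambda_i|I|.$$

The left side of (11) is at most $6\sum_D\lambda_D|D|$. Together with (12), this proves (11).

*Step 4: the menu.* Consider the system in $\lambda\ge0$ that requires $\sum_i\lambda_i(|V_i|-48w_i)\ge1$ for every option with the stated size and holding properties. By (11), we can find a violated inequality for every $\lambda\ge0$. The ellipsoid method thus returns polynomially many options whose inequalities are already inconsistent. By Farkas' lemma, a convex combination of them has $\mathbb E|V_i|\le48w_i$ for all $i$. Linear programming finds it. □

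**Theorem 6.** *Suppose that $h=0$ and that there are $g\ge1$ distinct positive limits. For every $0<\varepsilon\le1$, problem (1)–(4) has a deterministic $(\alpha_0+\varepsilon,\rho)$-approximation with*

$$\rho=\mathcal O\Big(\frac1\varepsilon\min\Big\{g,\frac{\log n}{\log\log n}\Big\}\Big).$$

*Proof.* For one group, collect the menus of Lemmas 4 and 5 over all blocks. By (8), the expectations of $|V_i|$ sum to at most $(4+48)\cdot32\beta\bar u_i=1664\beta\bar u_i$. We select one option per menu by the argument of [15].

Let $\mathcal F$ be the set of options whose probabilities lie strictly between 0 and 1, and suppose that it is nonempty. Call item $i$ *active* if $|V_i|$, summed over $\mathcal F$, exceeds $24L$. Options have size at most $12L$, so fewer than $|\mathcal F|/2$ items are active. At most $|\mathcal F|/2$ menus meet $\mathcal F$.

Some nonzero change of the probabilities in $\mathcal F$ therefore preserves the total of every menu and the summed expectation of every active item. Move in this direction until a probability reaches 0 or 1, and repeat. Once an item is inactive it stays so, and its summed expectation subsequently grows by at most $24L$.

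The selected options hold at least $B_t$ at every assigned period. After all groups are treated, Proposition 2 applies with

$$|U_i|\le1665\beta\bar u_i+48\bar\kappa,\qquad\beta=\mathcal O(G/\varepsilon).$$

Grouping equal limits gives $G=g$ and $\bar\kappa=\kappa_i$. Grouping limits by powers of $\sqrt{\log n}$ gives $G=\mathcal O(\log n/\log\log n)$ and $\bar\kappa\le\kappa_i\sqrt{\log n}$. □

**Corollary 7.** *Given demands and capacities that admit a plan, and disregarding costs, one can minimize $\max_iN_i$ within an absolute constant factor in polynomial time. The same holds for $\sum_i\lambda_iN_i$, for any $\lambda\ge0$.*

*Proof.* Use zero costs, $\varepsilon=1$ and one group. For the maximum, check the limit $\kappa=0$ directly, and then try $\kappa=1,2,\dots$ until an acceptable point is found. This happens no later than at the optimal value, and the rounding needs only an acceptable point.

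For the sum, set $\kappa_i=n$ and use $\sum_i\lambda_i\bar u_i$ as the cost in the search for an acceptable point. From each menu choose an option minimizing $\sum_i\lambda_i|V_i|$. Then $\sum_i\lambda_i|U_i|\le1665\beta\sum_i\lambda_i\bar u_i$. □

### 2.3. Solution Algorithm with Holding Costs

**Theorem 8.** *For arbitrary $h\ge0$, arbitrary limits and $0<\varepsilon\le1$, problem (1)–(4) has a deterministic $(\alpha_0+\varepsilon,\mathcal O(\varepsilon^{-1}\log n))$-approximation.*

*Proof.* Let $\beta=\lceil4\ln(2n^2)/\eta\rceil$. A path decomposition represents $v_i$ by a distribution on polynomially many sets of size at most $\kappa_i$. Draw $\beta$ independent samples for each item, and let $U_i$ be their union with $K_i$. Then $|U_i|\le2\beta\kappa_i$.

Fix a critical pair $(a,b)$, and write $B=B_{ab}$. Let $X_i\le B$ be the sum of $\delta_{ij}$ over the jobs $(i,j)\in J_{ab}$ for which some sample contains $[j,b]$. Every job of $J_{ab}$ has $v_{ijb}<1/\beta$, so it is counted with probability at least $\beta v_{ijb}/2$. Hence $\sum_i\mathbb EX_i\ge\beta\eta B/2$. By independence, the product $\Phi_{ab}=\prod_i(1-X_i/(2B))$ satisfies

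$$\mathbb E\Phi_{ab}\le e^{-\beta\eta/4}\le\frac1{2n^2}.$$

Conditional expectations of $\Phi_{ab}$ factor over the items and can be computed in polynomial time. We can therefore fix the samples one at a time so that $\sum\Phi_{ab}\le1/2$, where the sum is over the critical pairs. Since $\Phi_{ab}\ge1-\sum_iX_i/(2B)$, each critical pair then has $\sum_iX_i\ge B$. Proposition 2 completes the proof. □

## 3. Lower Bounds

We first show that holding costs force the logarithmic factor.

**Theorem 9.** *Unless P = NP, there is a constant $c_0>0$ such that (1)–(4), with binary-encoded demands and capacities, has no $(\alpha,c_0\ln n)$-approximation for any finite $\alpha$. This holds even for a common limit, $f=c=0$ and $h_{it}=1$.*

*Proof.* We use the following result [7, 21]. For some constant $c_1>0$, given $m$ sets covering $[1,N]$ and an integer $k\le m$, it is NP-hard to distinguish whether $k$ sets suffice or every cover needs more than $c_1k\ln(N+m)$ sets. Let $\deg(a)$ be the number of sets containing $a$, and put $w_a=(2m)^{N-a}$.

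Create $m$ items and $m$ consecutive segments of $2N$ periods each. In segment $b$, item $i$ represents set number $i+b$ modulo $m$. In period $a\le N$ of a segment, each item whose set contains $a$ has demand $w_a$, and the capacity is $(\deg(a)-1)w_a$. There are no other demands. Periods $N+1,\dots,2N-1$ of the segment have no capacity, and period $2N$ has enough for the whole segment. Let $\kappa=2Nk$.

Suppose that a cover of size $k$ exists. In each segment, produce the items representing the cover in the last period, and produce all other items exactly on time. This plan has cost zero. Each item is backlogged in at most $k$ segments, so (4) holds.

Conversely, consider a plan of cost zero, which carries no stock. We claim that the items backlogged at the end of period $N$ of a segment represent a cover. If they missed $a$, at least $\deg(a)w_a$ units would be produced in periods $a,\dots,N$ of the segment. The capacity there is at most

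$$(\deg(a)-1)w_a+(m-1)\sum_{a'>a}w_{a'}<\deg(a)w_a,$$

which proves the claim. These items stay backlogged for at least $N$ periods of the segment. So if all covers are large, averaging over the items gives an item with

$$N_i>c_1Nk\ln(N+m)\ge\frac{c_1}{4}\,\kappa\ln n.$$

An approximation with $c_0=c_1/4$ would thus distinguish the two cases. □

Without holding costs, we reduce from a problem on forests. Consider a rooted forest whose leaves all have depth $g$. Each non-root node is *owned* by an item, and each item owns nodes of only one depth. A *cut* is a set of non-root nodes that meets every root-leaf path. Its *congestion* is the largest number of its nodes owned by one item. A node is *free* if its path from the root, including itself, avoids the cut. Let $\Delta_j$ be the largest number of children of a node of depth $j-1$.

**Lemma 10.** *Given such a forest and positive integers $b\le k$ and $M$, we can construct an instance with zero costs, $C_t=1$, demands in $\{0,1,2\}$ and $g$ distinct positive limits. It has $2\prod_{j=1}^g\big(\Delta_j(k+2)M\big)$ periods per root and the following properties.*

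1. *If some cut has congestion at most $b$, the instance is feasible.*
2. *If some plan has $N_i\le\rho\kappa_i$ for all $i$, where $\rho<\frac{kM}{b(M+1)}$, then some cut has congestion less than $k$.*

*Proof.* Let $w_g=2$ and $w_{j-1}=\Delta_j(k+2)Mw_j$. A node of depth $j\ge1$ occupies three consecutive intervals: a *lead* of length $Mw_j$, a *core* of length $w_j$, and a *trail* of length $kMw_j$. A root has only a core, of length $w_0$. Place the roots consecutively, and place the children of each node disjointly inside its core.

The owner of a node of depth $j$ has a unit demand in the first period of the node's lead, and its limit is $b(M+1)w_j$. One further item has limit 0. Its demand is 0 in the first period of each lead, 2 and then 0 in the core of each leaf, and 1 elsewhere. Call the first period of a leaf's core a *spike*. The total demand up to period $t$ is $t+1$ at a spike, and $t$ otherwise.

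Given a cut of congestion at most $b$, let $U_i$ consist of the leads and cores of the cut nodes owned by $i$. A unit job is deferrable past each spike. So the jobs with deadline at most $t$ have total size at most $t$, for every $t$. Producing them in deadline order gives a feasible plan.

Now consider a plan as in the second property. An item of depth $j$ has fewer than $kMw_j$ backlog periods. Mark a node if its owner is backlogged throughout its lead. Each item then has fewer than $k$ marked nodes.

At every spike some item is backlogged. Its current run of backlog periods began with a positive demand, hence at the start of the lead of one of its nodes. The run cannot contain that node's whole trail, and leads and trails contain no spikes. So the spike lies in that node's core, and the node is marked. The marked nodes therefore form a cut. □

**Theorem 11.** *Assume P ≠ NP, and let all costs be zero. For a common limit, no service factor $\rho<2$ is achievable in polynomial time. For each fixed $g\ge2$, no constant $\rho<g$ is achievable with $g$ distinct positive limits, even if $C_t=1$ and all demands lie in $\{0,1,2\}$.*

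*Proof.* Take a PARTITION instance with numbers $a_i$ summing to $2A$. Let $n=4$, $C_t=A$, $d_{i1}=d_{i3}=a_i$, $d_{i2}=d_{i4}=0$ and $\kappa_i=1$. In a feasible plan, the items backlogged in periods 1 and 3 form disjoint sets, and the $a_i$ in each set sum to at least $A$. Conversely, a partition gives a feasible plan. Since $\rho<2$ forces $N_i\le1$, the first claim follows.

For the second claim we use the theorem of Guruswami and Lee [12]. For fixed $Q,g\ge2$, it is NP-hard to distinguish the following cases for a $Qg$-uniform hypergraph.

- Some $g$-coloring has every color at least $Q-1$ times in every edge.
- Every $g$-coloring has a monochromatic edge.

Put $k=Qg$ and $b=Q+g-1$. In the first case, each color occurs at most $b$ times in each edge.

Delete isolated vertices, and create a root of *type* $v$ for each vertex $v$. For $j=1,\dots,g$, consider every edge $\{v_1,\dots,v_k\}$ and every choice of nodes of depth $j-1$ with types $v_1,\dots,v_k$. For each such choice, create an item that owns one new child of each chosen node. Children inherit the type of their parent. The forest has polynomial size, because $g$ and $k$ are fixed.

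In the first case, take for each $j$ the nodes of depth $j$ whose type has color $j$. They form a cut of congestion at most $b$.

Conversely, suppose that some cut has congestion less than $k$. Let $T_j$ be the set of types with a free node at depth $j$. Then $T_0$ contains all vertices, and $T_0\supseteq\dots\supseteq T_g=\emptyset$. Given an edge inside $T_{j-1}$, choose free nodes of depth $j-1$ with its types. The corresponding item owns a node outside the cut, so the edge meets $T_j$. Hence the sets $T_{j-1}\setminus T_j$ form a $g$-coloring with no monochromatic edge.

Now apply Lemma 10, with constants $Q$ and $M$ so large that $kM/(b(M+1))>\rho$. □

**Theorem 12.** *Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{\mathcal O((\log\log N)^3)})$, there is a constant $c_0>0$ such that, for arbitrary limits, no polynomial-time algorithm achieves $\rho=c_0\log n/(\log\log n)^3$. This holds even with zero costs, $C_t=1$ and demands in $\{0,1,2\}$.*

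*Proof.* See Appendix A. □

## 4. Conclusions

For items that share a capacity, single-item convex hulls can misjudge the attainable number of stock-out periods by a factor $n/2$. When storage is free and the service level is common, inequalities (6) reduce this factor to a constant. Differentiating the contracts makes the best polynomial-time service factor linear in the number of service classes, for any fixed number of classes. Charging for storage makes it logarithmic in the horizon.

Several questions remain open. Our cost guarantees do not cover item-specific setup costs or the stock fixed charges of [9]. The best constant for a common service level is at least 2 and is not known. Finally, Theorem 9 uses exponentially large demands, so a better factor may be possible with holding costs when the data are polynomially bounded.

## References

[1] N. Bansal and K. Pruhs. The geometry of scheduling. *SIAM Journal on Computing*, 43(5), 2014.

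[2] P.B. Callahan and S.R. Kosaraju. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. *Journal of the ACM*, 42(1), 1995.

[3] R.D. Carr, L.K. Fleischer, V.J. Leung, and C.A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *SODA*, 2000.

[4] R. Carr and S. Vempala. Randomized metarounding. *Random Structures and Algorithms*, 20(3), 2002.

[5] D. Chakrabarty, E. Grant, and J. Könemann. On column-restricted and priority covering integer programs. In *IPCO*, 2010.

[6] J. Chuzhoy and J. Naor. New hardness results for congestion minimization and machine scheduling. *Journal of the ACM*, 53(5), 2006.

[7] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014.

[8] H. Efsandiari, M. Hajiaghayi, J. Könemann, H. Mahini, D. Malec, and L. Sanità. Approximate deadline-scheduling with precedence constraints. In *ESA*, 2015. arXiv:1507.00748.

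[9] D. Gade and S. Küçükyavuz. Formulations for dynamic lot sizing with service levels. *Naval Research Logistics*, 60(2), 2013.

[10] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric algorithms and combinatorial optimization*. Springer, 1988.

[11] M. Gruson, J.-F. Cordeau, and R. Jans. The impact of service level constraints in deterministic lot sizing with backlogging. *Omega*, 79, 2018.

[12] V. Guruswami and E. Lee. Strong inapproximability results on balanced rainbow-colorable hypergraphs. *Combinatorica*, 38(3), 2018. ECCC TR14-043.

[13] K. Heeger, D. Hermelin, G.B. Mertzios, H. Molter, R. Niedermeier, and D. Shabtay. Equitable scheduling on a single machine. In *AAAI*, 2021. arXiv:2010.04643.

[14] A.J. Hoffman, A.W.J. Kolen, and M. Sakarovitch. Totally-balanced and greedy matrices. *SIAM Journal on Algebraic and Discrete Methods*, 6(4), 1985.

[15] R.M. Karp, F.T. Leighton, R.L. Rivest, C.D. Thompson, U.V. Vazirani, and V.V. Vazirani. Global wire routing in two-dimensional arrays. *Algorithmica*, 2, 1987.

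[16] J.K. Lenstra and A.H.G. Rinnooy Kan. Complexity results for scheduling chains on a single machine. *European Journal of Operational Research*, 4(4), 1980.

[17] A.K. Lerner. A pointwise estimate for the local sharp maximal function with applications to singular integrals. *Bulletin of the London Mathematical Society*, 42(5), 2010.

[18] R. Levi, A. Lodi, and M. Sviridenko. Approximation algorithms for the capacitated multi-item lot-sizing problem via flow-cover inequalities. *Mathematics of Operations Research*, 33(2), 2008.

[19] S. Li. Constant approximation algorithm for non-uniform capacitated multi-item lot-sizing via strong covering inequalities. In *SODA*, 2017. arXiv:1610.02056.

[20] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3), 1998.

[21] R. Raz and S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. In *STOC*, 1997.

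[22] H. Stadtler and M. Meistering. Model formulations for the capacitated lot-sizing problem with service-level constraints. *OR Spectrum*, 41, 2019.

## Appendix A. Proof of Theorem 12

Given a 3SAT formula of size $N$, let $k$ be a power of two with $\log N\le k<2\log N$. The PCP theorem and parallel repetition [20] produce a label cover instance in time $N^{\mathcal O(\log k)}$. It consists of a bipartite graph $(V,E)$, a set of $q=k^{\mathcal O(1)}$ labels, and a set of admissible label pairs for each edge. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies less than a $1/k^2$ fraction of them.

**The list tree.** Take a complete $k$-ary tree of depth $D=\lceil2k\ln q\rceil$, and give each node a list of labels. The root has all labels. At a node with list $S$, partition $S$ as evenly as possible into $S_1,\dots,S_k$, and give the children the lists $S\setminus S_1,\dots,S\setminus S_k$. When $|S|\ge k$, each child's list has size at most $(1-\frac1{2k})|S|$. Thus every leaf has fewer than $k$ labels.

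**The forest.** We maintain sets of nodes called *teams*. Initially there is one root, and it forms the only team. Repeat the following phase $\log_2k$ times.

1. For each current team $T$, each $a\in T$ and each $v\in V$, attach a new copy of the list tree by identifying its root with $a$. For a node $\omega$ of the list tree, let $T(v,\omega)$ be the set of its $|T|$ copies.
2. For each $T$, $v$ and internal node $\omega$, create an item that owns $T(v,\omega')$ for all $k$ children $\omega'$ of $\omega$.
3. The new teams are the sets $T(v,\omega)\cup T(v',\omega')$, where $vv'\in E$ and $\omega,\omega'$ are leaves whose lists contain no admissible pair for $vv'$.

Each phase doubles the team size, so the final teams have $k$ nodes. For each final team, create an item that owns one new child of each member.

Nodes with no descendant at this last depth are deleted before Lemma 10 is applied. For the analysis we keep them, and we require a cut to meet only the paths to the last depth.

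**The satisfiable case.** Fix a labeling that satisfies all edges. We build a cut of congestion 1, keeping at most one free node in each team.

Suppose that $a$ is the free node of $T$. In the copy of the list tree for $(T,a,v)$, consider each internal node whose list contains the label of $v$, and cut its unique child whose list omits that label. This uses at most one node of each item.

For a leaf $\omega$, the set $T(v,\omega)$ now has at most one free node. It has none unless the list of $\omega$ contains the label of $v$. Since every edge is satisfied, each new team has at most one free node. At the last depth, each item cuts the child of its team's free node, if there is one.

**The unsatisfiable case.** Suppose that some cut has congestion less than $k$. We show that after every phase some team is entirely free. This holds initially.

Let $T$ be such a team, and let $v\in V$. If $T(v,\omega)$ is entirely free and $\omega$ is internal, then some child of $\omega$ has no copy in the cut, because one item owns the copies of all $k$ children. Descending from the root, we reach a leaf $\omega_v$ for which $T(v,\omega_v)$ is entirely free.

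Suppose that the lists of the leaves $\omega_v$ contained an admissible pair for every edge. Choosing labels uniformly from these lists would then satisfy at least a $1/k^2$ fraction of the edges in expectation, which is impossible. So some edge has no such pair, and it yields a new team that is entirely free.

At the end, an entirely free team forces all $k$ nodes of its item into the cut. This contradicts the bound on the congestion.

**Size.** Apply Lemma 10 with $b=M=1$. Any service factor below $k/2$ distinguishes the two cases.

The forest has depth $D\log_2k+1$, where $D=\mathcal O(k\log k)$. At the $\log_2k+1$ depths where teams are formed, a node has at most $|V||E|k^{D+1}$ children. At all other depths it has at most $k$. Hence

$$\log n=\mathcal O\big(\log^2k\cdot\log N+k\log^3k\big)=\mathcal O(k\log^3k).$$

Append periods without demand so that $\log n=\Theta(k\log^3k)$. This preserves both properties in Lemma 10. Then $k=\Theta(\log n/(\log\log n)^3)$, and the reduction takes time $N^{\mathcal O((\log\log N)^3)}$. □
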